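# Sharp Limits on the Resilience of Hold-Based Integral Regulators Under Denial-of-Service Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much denial of service (DoS) an internal-model regulator can be tuned to withstand. The plant is a single-input, single-output discrete-time linear system with constant references and disturbances. The controller is a static gain on the plant and integrator states. The input and the tracking error are both held during attacks, and attacks are limited only in average duration. No gain tolerates a denied fraction of time above $1/(1+W(1/\mathrm e))\approx 78.2\%$, where $W$ is the Lambert function. For every open-loop stable plant with nonzero DC gain, this number is the exact supremum over gains. Linear-quadratic optimal gains, which policy iteration learns, can be much less resilient. On every controllable plant of order $n$ with no zero at $1$, any fraction below $1/(n+2)$ is tolerated for a suitable state weight. For every $n\ge2$ there are stable minimum-phase plants on which no state weight tolerates more than $1/(n+2)$.

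## I. INTRODUCTION

Adaptive dynamic programming computes a linear-quadratic (LQ) optimal regulator from measured data. Chakraborty, Gao, Vamvoudakis and Jiang [1] apply it to discrete-time output regulation under DoS, following the continuous-time work [2]. Their controller holds the last input during an attack and feeds the last received error to the internal model. They give a number $T^\star$ such that stability is retained when attacks occupy, on average, less than a fraction $1/T^\star$ of the time. For their cart-pendulum $T^\star\approx 6.3\times10^6$, although their simulation runs successfully with a fraction $1/10$. The state weight $Q$ is free in this design. It is therefore natural to ask how resilient the regulator becomes when $Q$ is chosen as well as possible, and whether a gain that is not optimal can do better.

Earlier work mainly certifies a given controller. De Persis and Tesi [3] introduced the duration and frequency model and obtained sufficient conditions for held static feedback. Cetinkaya, Ishii and Hayakawa [4] give stability and instability conditions in terms of the average loss ratio. Schenato [5] compares zeroing and holding under random losses, and Arora and Dilip [6] study the worst-case cost of optimal controllers under dropouts. Feng and Tesi [7] show that a predictor located at the actuator achieves the largest possible tolerance. They remark that large tolerances are difficult to obtain with static feedback. To our knowledge, neither the best tolerance over all static gains nor the loss caused by LQ optimality has been determined.

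For constant exogenous signals, and with the exact stability threshold in place of a sufficient bound, we prove the following.

1. No gain tolerates a fraction above $1/T_0\approx0.782$, where $T_0=1+W(1/\mathrm e)$ (Theorem 3.1).
2. On every stable plant with nonzero DC gain, every smaller fraction is tolerated by some gain (Theorem 3.2).
3. Optimal gains can tolerate every fraction below $1/(n+2)$ on controllable plants of order $n$ with no zero at $1$. For each $n\ge2$ this guarantee is exact, even among stable minimum-phase plants (Theorems 4.1 and 4.2).

Section II states the problem. Section III treats arbitrary gains and Section IV treats optimal gains. Section V gives an example, and Section VI concludes.

**Facts and notations:** $|\cdot|$ is the Euclidean norm or its induced norm, unless stated otherwise. The spectrum and spectral radius are $\sigma(\cdot)$ and $\rho(\cdot)$, and $S_d(H)=\sum_{i=0}^{d-1}H^i$. The constants $\gamma_0=W(1/\mathrm e)$ and $T_0$ satisfy

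$$\gamma_0\mathrm e^{\gamma_0+1}=1,\qquad T_0=1+\gamma_0=1.27846\ldots$$

We use Burnside's theorem: a unital algebra of complex $\ell\times\ell$ matrices with no nontrivial common invariant subspace equals $\mathbb C^{\ell\times\ell}$.

## II. PRELIMINARIES AND PROBLEM FORMULATION

Consider the plant

$$x_{k+1}=Ax_k+Bu_k+Dw,\qquad e_k=Cx_k+Fw,$$

with $x_k\in\mathbb R^n$, $u_k,e_k\in\mathbb R$, and constant $w$.

**Assumption 2.1.** The pair $(A,B)$ is stabilizable, and $\begin{bmatrix}A-I&B\\C&0\end{bmatrix}$ is nonsingular.

An attack is a set $\Lambda\subset\{1,2,\dots\}$ of denied instants. Let $m(k)$ be the latest instant in $[0,k]$ that is not denied. The regulator of [1], with its integrator gain scaled to one, is

$$u_k=-K_xx_{m(k)}-K_zz_{m(k)},\qquad z_{k+1}=z_k+e_{m(k)}.$$

Put $K=[K_x\ K_z]$, $\bar B=[B^\top\ 0]^\top$, $\bar C=[C\ 0]$, $G=[0\ \cdots\ 0\ 1]^\top$, and

$$H=\operatorname{diag}(A,1),\qquad \bar A=H+G\bar C,\qquad \Phi=\bar A-\bar BK.$$

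We consider only gains for which $\Phi$ is Schur. The loop then has an equilibrium with $e=0$, which holding does not disturb. The deviation $\zeta_k$ from it obeys

$$\zeta_{k+1}=H\zeta_k+(\Phi-H)\zeta_{m(k)}.\tag{1}$$

**Definition 2.1.** For $T>1$, let $\mathcal A(T)$ be the set of attacks for which some $\kappa$ satisfies

$$|\Lambda\cap[k_1,k_2)|\le\kappa+(k_2-k_1)/T\quad\text{for all }k_2>k_1\ge0.$$

A gain is *$T$-resilient* if all solutions of (1) tend to zero under every attack in $\mathcal A(T)$. Its *threshold* $T_{\min}(K)$ is the infimum of such $T$.

Thus $1/T_{\min}(K)$ is the supremum of the tolerated fractions.

**Remark 2.1.** As in the stability theorem of [1], neither $\kappa$ nor the attack frequency is fixed in advance. Our impossibility results use this freedom. We take $w$ constant because the error system of [1] equates the hold error of the state with that of its deviation, which requires a constant steady state.

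For $Q\succ0$, let $K_Q$ be the gain minimizing $\sum_k(\zeta_k^\top Q\zeta_k+u_k^2)$ for the pair $(\bar A,\bar B)$. This is the gain that the policy iteration in [1] is designed to learn.

**Problem 2.1.** Determine $T_{\rm all}=\inf_KT_{\min}(K)$ and $T_{\rm LQ}=\inf_{Q\succ0}T_{\min}(K_Q)$.

Suppose two consecutive successful instants are $d$ steps apart. By (1), the first increment of $\zeta$ is $(\Phi-I)\zeta$, and each later increment is $H$ times the preceding one. Over this gap the state is therefore multiplied by

$$M_d=I+S_d(H)(\Phi-I).\tag{2}$$

A *word* is a finite, possibly empty, sequence of gaps $\omega=(d_1,\dots,d_i)$. Define

$$M_\omega=M_{d_i}\cdots M_{d_1},\quad t(\omega)=\sum_j d_j,\quad q(\omega)=\sum_j(d_j-1),\quad c_T(\omega)=Tq(\omega)-t(\omega).$$

Here $t$ is the elapsed time and $q$ is the number of denied instants.

**Lemma 2.1.**

(a) If $\omega$ is nonempty and $c_T(\omega)\le0$, its periodic repetition belongs to $\mathcal A(T)$. In particular, $T$-resilience implies $\rho(M_\omega)<1$.

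(b) If $T_1\ge1$, $\lambda>0$, and $|M_\omega|\le c\,\mathrm e^{\lambda c_{T_1}(\omega)}$ for all words, then $T_{\min}(K)\le T_1$.

*Proof.* For (a), take $\kappa=t(\omega)$. For (b), let $T>T_1$. An attack in $\mathcal A(T)$ has bounded gaps, and its initial words satisfy $c_{T_1}(\omega)\le T_1\kappa-(1-T_1/T)t(\omega)$. ∎

## III. RESILIENCE ANALYSIS UNDER DoS ATTACKS

### A. A limit for every gain

**Theorem 3.1.** Consider any real system of the form (1) with $\Phi$ Schur and $1\in\sigma(H)$. For each $T\in(1,T_0)$, some periodic attack in $\mathcal A(T)$ produces an exponentially diverging solution. Consequently $T_{\min}(K)\ge T_0$ for every plant and every gain.

This form also covers several inputs, and loops in which only the input or only the error is held. The proof needs two lemmas.

**Lemma 3.1.**

(a) $|1-a|\le\mathrm e^{\gamma_0a}$ for all $a\ge0$.

(b) For every $\theta>0$ there is an integer $j\ge1$ with $j(\mathrm e^\theta-1)-1>\mathrm e^{\gamma_0\theta j}$.

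*Proof.* Put $f(a)=\mathrm e^{\gamma_0a}+1-a$ and $a_0=1+1/\gamma_0$. Since $\mathrm e^{\gamma_0a_0}=1/\gamma_0$,

$$f(a_0+h)=(\mathrm e^{\gamma_0h}-1-\gamma_0h)/\gamma_0\ge0.$$

This gives (a). For (b), take $j=\lceil a_0/\theta\rceil$ and $h=j\theta-a_0\in[0,\theta)$. Comparing power series gives

$$f(j\theta)\le\gamma_0(\mathrm e^h-1-h)<j(\mathrm e^\theta-1-\theta),$$

which is the claim. ∎

The next lemma adapts the extremal norms of Rota and Strang [8] to the duration constraint. Joining products through a finite set of connecting words is a known device; see [9].

**Lemma 3.2.** Let $H,\Phi\in\mathbb C^{\ell\times\ell}$, with $\Phi$ Schur and $1\in\sigma(H)$, and suppose that the matrices $M_\omega$ span $\mathbb C^{\ell\times\ell}$. Let $1<T_1<T$, and suppose that $\rho(M_\omega)\le1$ whenever $c_{T_1}(\omega)\le0$. Then there are $\theta>0$ and a norm on $\mathbb C^\ell$ such that

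$$\|M_d\|\le\mathrm e^{\theta[T(d-1)-d]}\quad\text{for all }d\ge1.\tag{3}$$

*Proof.* Choose a finite set $\mathcal B$ of words whose matrices span. By homogeneity and compactness, some $\Gamma\ge1$ satisfies

$$|Y|\le\Gamma\max_{\pi\in\mathcal B}|\operatorname{tr}(YM_\pi)|,\qquad |Y||Z|\le\Gamma\max_{\pi\in\mathcal B}|YM_\pi Z|$$

for all $Y,Z$. Put $c_0=\max_{\pi\in\mathcal B}|c_{T_1}(\pi)|$. To each word with $M_\omega\ne0$, assign the point

$$(\xi_\omega,\eta_\omega)=\big(c_{T_1}(\omega)+c_0,\ \log(|M_\omega|/\Gamma)\big).$$

The first inequality and the spectral hypothesis show that $\xi_\omega\le0$ implies $\eta_\omega\le\log\ell$. The second shows that any two such words can be joined into a word $\omega''$ with

$$\xi_{\omega''}\le\xi_\omega+\xi_{\omega'},\qquad \eta_{\omega''}\ge\eta_\omega+\eta_{\omega'}.$$

Hence no nonnegative combination of these points lies in the open quadrant $\{\xi<0,\eta>0\}$. Otherwise a rational combination would lie there, and its large integer multiples would give words with $\xi<0$ and $\eta>\log\ell$.

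By separation of convex cones, there are $\lambda_1,\lambda_2\ge0$, not both zero, with $\lambda_2\eta_\omega\le\lambda_1\xi_\omega$ for all these words. We claim that, for some $\theta\ge0$ and $c$,

$$|M_\omega|\le c\,\mathrm e^{\theta c_T(\omega)}\quad\text{for all }\omega.\tag{4}$$

If $\lambda_2>0$, take $\theta=\lambda_1/\lambda_2$ and use $c_{T_1}\le c_T$. If $\lambda_2=0$, every nonzero product has $c_{T_1}(\omega)\ge-c_0$, and therefore

$$c_T(\omega)\ge(T/T_1-1)t(\omega)-c_0T/T_1.$$

Since $|M_d|$ grows at most exponentially in $d$, (4) then holds for large $\theta$.

The norm $\|x\|=\sup_\omega\mathrm e^{-\theta c_T(\omega)}|M_\omega x|$ satisfies (3). Finally, $S_d(H)$ has the eigenvalue $d$ and $\Phi-I$ is invertible. So the matrices $M_d$ are unbounded, and $\theta>0$. ∎

*Proof of Theorem 3.1.* Suppose that $1<T_1<T_0$ and that $\rho(M_\omega)\le1$ whenever $c_{T_1}(\omega)\le0$. By Lemma 2.1(a), it suffices to refute this.

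Put $H$ and $\Phi$ simultaneously in block triangular form over $\mathbb C$, with irreducible diagonal blocks. Pass to a diagonal block in which $H$ has the eigenvalue $1$. Formula (2) and the spectral hypothesis persist. The unital algebra generated by the $M_d$ contains $\Phi=M_1$ and $H=(M_2-M_1)(M_1-I)^{-1}$, so it is the full matrix algebra by Burnside's theorem.

Apply Lemma 3.2 with $T=T_0$. Then $\|\Phi\|\le\mathrm e^{-\theta}$, and for every $j\ge1$,

$$j+1\le\|S_{j+1}(H)\|=\|(M_{j+1}-I)(\Phi-I)^{-1}\|\le\frac{1+\mathrm e^{\theta(\gamma_0j-1)}}{1-\mathrm e^{-\theta}}.$$

This rearranges to $j(\mathrm e^\theta-1)-1\le\mathrm e^{\gamma_0\theta j}$, contradicting Lemma 3.1(b). ∎

### B. Every stable plant reaches the limit

**Theorem 3.2.** If $A$ is Schur and Assumption 2.1 holds, then $T_{\rm all}=T_0$.

We combine low-gain integral control [10] with an inner feedback that makes the plant behave like a slow first-order lag under every attack.

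Let $X=(I-A)^{-1}B$. Assumption 2.1 gives $CX\ne0$, and we rescale $z$ and $C$ so that $CX=1$. In this subsection, $|\cdot|$ on $\mathbb R^n$ comes from an inner product with $|A|\le\alpha<1$ and $|X|=1$.

**Lemma 3.3.** For every $\varepsilon>0$ there are a row $K_1$, a number $\beta<1$, and a norm $\|\cdot\|$ on $\mathbb R^n$ such that the matrices $N_d=A^d-(I-A^d)XK_1$ have the following properties.

(i) $\|N_d\|\le\beta$ for all $d\ge1$, $\|X\|=1$, and $|Cr|\le2\|r\|$ for all $r$.

(ii) For each word $\omega$, the product $N_\omega$ admits a number $h_\omega\in[0,1]$ with $|CN_\omega r-h_\omega Cr|\le\varepsilon\|r\|$ for all $r$.

*Proof.* Write $r=bX+\xi$ with $\xi\perp X$. For small $\delta>0$, define $K_1r=-(1-\delta)b$ and

$$\|r\|^2=b^2+\frac{|\xi|^2}{\delta}=\min_{\tau\in\mathbb R}\Big(\frac{\tau^2}{1-\delta}+\frac{|r-\tau X|^2}{\delta}\Big).$$

Then

$$N_dr=(1-\delta)bX+A^d(\delta bX+\xi).\tag{5}$$

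Taking $\tau=(1-\delta)b$ in the formula for $\|N_dr\|^2$ gives $\|N_d\|^2\le1-\delta(1-\alpha^2)$. Also $Cr=b+O(\sqrt\delta)\|r\|$. This proves (i) for small $\delta$.

For (ii), follow a trajectory $r_i=b_iX+\xi_i$ with $\|r_0\|\le1$. Its norm is nonincreasing, and (5) gives

$$|b_{i+1}-b_i|\le2\delta+|\xi_i|,\qquad |\xi_i|\le\alpha^i|\xi_0|+\frac{\delta}{1-\alpha}.$$

All estimates below are uniform in the word as $\delta\to0$.

Suppose first that $r_0=X$. Then $\xi_i$ and the increments of $b_i$ are $O(\delta)$. If $b_i$ ever becomes negative, then $\|r_i\|=O(\sqrt\delta)$ at the first such index, and hence at all later ones. Thus $-O(\sqrt\delta)\le b_i\le1$ for all $i$. Let $h_\omega$ be the positive part of the final $b_i$.

Suppose next that $r_0\perp X$, and put $J=\lceil\delta^{-1/4}\rceil$. For $i\le J$ we have $|b_i|\le3J\sqrt\delta=o(1)$. Moreover,

$$|\xi_J|/\sqrt\delta\le\alpha^J+\sqrt\delta/(1-\alpha)=o(1).$$

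So $\|r_J\|=o(1)$, and $b_i=o(1)$ for every $i$.

By linearity, the $X$-coordinate of $N_\omega r$ is $h_\omega b+o(1)\|r\|$. Together with $Cr=b+O(\sqrt\delta)\|r\|$, this proves (ii). ∎

*Proof of Theorem 3.2.* By Theorem 3.1, only $T_{\rm all}\le T_0$ remains to be shown.

**Step 1: A Lyapunov function.** Fix $\gamma\in(\gamma_0,2\gamma_0)$, put $\chi=\gamma/\gamma_0-1$, and define the norm

$$U(v,y)=\sup_{\tau\ge0}\mathrm e^{-\gamma\tau}|v-\tau y|$$

on $\mathbb R^2$. Taking $\tau=0,1$ gives $|v|\le U(v,y)$ and $|y|\le4U(v,y)$. Since $\tau\mathrm e^{-\gamma\tau}\le2$, the function $U$ is $2$-Lipschitz in $y$. Lemma 3.1(a) shows that $U(v,y)=|v|$ whenever $|y-v|\le\chi|v|$. For $a\ge0$ we also have

$$U(v-ay,\hat y)\le\mathrm e^{\gamma a}\max\{U(v,y),U(v,\hat y)\},\tag{6}$$

because $v-ay-\tau\hat y$ is a convex combination of $v-(a+\tau)y$ and $v-(a+\tau)\hat y$.

Fix $0<\mu\le\min\{1/20,\chi/6\}$ and apply Lemma 3.3 with $\varepsilon=\mu^3$. Set

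$$V_0(v,r)=\sup_\omega U(v,v+CN_\omega r),\qquad V=V_0+\mu\|r\|.$$

Then $V$ is a norm, and

$$|v|\le V_0\le|v|+4\|r\|,\qquad V_0=|v|\ \text{ if }\ \|r\|\le3\mu|v|.\tag{7}$$

**Step 2: Growth over one gap.** In deviation variables, let $v=-\epsilon z$ and $r=x-Xv$. Use the static law $u=v-K_1r$, where $\epsilon>0$ will be small. Put $y=Cx=v+Cr$, so that $|y|\le4V$. A gap of length $d$ gives

$$v'=v-ay,\qquad r'=N_dr+ayX,\qquad a=\epsilon d.$$

Primes on $V_0$ and $V$ denote their values at $(v',r')$.

For the moment, fix $d,v,r$ and treat $a\ge0$ as a free variable. Then $V_0'$ is convex in $a$, and $V_0'\le V_0$ at $a=0$. Put $\hat y=v'+Cr'=v+CN_dr$. By Lemma 3.3(ii), each $v'+CN_\omega r'$ is within $\mu^3\|r'\|$ of the segment from $v'$ to $\hat y$. Since $U(v',v')\le U(v',\hat y)$, convexity and (6) yield

$$V_0'\le\mathrm e^{\gamma a}V_0+2\mu^3\|r'\|\le\mathrm e^{\gamma a}V_0+(2\mu^2+8\mu^3a)V.$$

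For $a\ge\mu$, the last term is at most $3\mu aV$. For $a\le\mu$, interpolate between $0$ and $\mu$, using $\mathrm e^{\gamma\mu}-1\le\gamma\mu+\mu^2$. In both cases,

$$V_0'\le\mathrm e^{\gamma a}V_0+4\mu aV.$$

Adding $\mu\|r'\|\le\beta\mu\|r\|+4\mu aV$ gives

$$V'\le(\mathrm e^{\gamma a}+8\mu a)V-(1-\beta)\mu\|r\|.\tag{8}$$

**Step 3: Decay from successful transmissions.** Return to $a=\epsilon d$. We claim that, for sufficiently small $\epsilon$ and all $d\ge1$,

$$V'\le\exp\big(\epsilon[\gamma(d-1)-1+10\mu d]\big)V.\tag{9}$$

There are three cases.

- If $d\ge1/\mu$, then (8) gives $V'\le\mathrm e^{(\gamma+8\mu)\epsilon d}V$. This implies (9), since $2\mu d\ge2>1+\gamma$.
- If $d<1/\mu$ and $\|r\|\ge\mu V$, then (8) gives $V'\le[1+O(\epsilon)-(1-\beta)\mu^2]V$. This is at most $\mathrm e^{-\epsilon}V$ for small $\epsilon$.
- If $d<1/\mu$ and $\|r\|<\mu V$, then (7) gives $V\le2|v|$, so $\|r\|\le2\mu|v|$. For small $\epsilon$ we also have $\|r'\|\le3\mu|v'|$ and $a\le1-\beta$. Hence $V_0=|v|$ and $V_0'=|v'|\le(1-a)|v|+2\mu aV$. It follows that $V'\le(1-a+6\mu a)V$, which implies (9).

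With $d=1$, (9) shows that $\Phi$ is Schur. Over a word, the exponents in (9) sum to $\epsilon[(1+\gamma)q-(1-10\mu)t]$. Lemma 2.1(b) gives

$$T_{\min}(K)\le\frac{1+\gamma}{1-10\mu}.$$

Let $\mu\to0$ and then $\gamma\to\gamma_0$. ∎

## IV. LIMITS OF LEARNING-BASED DESIGN UNDER DoS ATTACKS

We now restrict attention to the gains $K_Q$. Write

$$p(s)=\det(sI-\Phi),\qquad \bar a(s)=\det(sI-\bar A),\qquad \phi(s)=\operatorname{adj}(sI-\bar A)\bar B.$$

The discrete-time return-difference identity [11] states that

$$R\,p(s)p(1/s)=\bar a(s)\bar a(1/s)+\phi(1/s)^\top Q\phi(s),\tag{10}$$

where $R=1+\bar B^\top P\bar B$ and $P$ is the stabilizing Riccati solution. The entries of $\phi$ have degree at most $n$. Comparing coefficients of $s^{n+1}$, and evaluating on the unit circle, we obtain

$$Rp(0)=\bar a(0),\qquad R|p(s)|^2\ge|\bar a(s)|^2\quad(|s|=1).\tag{11}$$

### A. What a suitable weight guarantees

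**Theorem 4.1.** If $(A,B)$ is controllable and Assumption 2.1 holds, then

$$T_0\le T_{\rm LQ}\le n+2.$$

The lower bound is an equality for the plant $A=B=C=1$.

*Proof.* The lower bound follows from Theorem 3.1.

By the Hautus test, $(\bar A,\bar B)$ is controllable. The entries of $\phi$ therefore span the polynomials of degree at most $n$, and some vector $h$ satisfies $h^\top\phi(s)=1$. Take $Q=I+\lambda hh^\top$ and let $\lambda\to\infty$. By (10), $R|p|^2/\lambda\to1$ uniformly on the unit circle.

The stable monic polynomials $p$ form a bounded set. Every limit point has constant modulus on the circle and so equals $s^{n+1}$. Thus $K_Q$ tends to the deadbeat gain. In particular $\Phi^{n+1}\to0$, while $|M_d|\le\Gamma^d$ for some $\Gamma\ge1$ independent of large $\lambda$.

A word with elapsed time $t$ and $q$ denied instants has at least $t-2q$ gaps of length one, arranged in at most $q+1$ runs. Its product therefore contains at least $(t-(n+2)q-n)/(n+1)$ disjoint factors $\Phi^{n+1}$. Fix $\vartheta>\log\Gamma$, and take $\lambda$ so large that $|\Phi^{n+1}|\le\mathrm e^{-(n+1)\vartheta}$. Then

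$$|M_\omega|\le\mathrm e^{n\vartheta}\exp\big((n+2)\vartheta q-(\vartheta-\log\Gamma)t\big).$$

Lemma 2.1(b) gives $T_{\min}(K_Q)\le(n+2)\vartheta/(\vartheta-\log\Gamma)$. Let $\vartheta\to\infty$.

Finally, let $A=B=C=1$, so that $H=I$ and $\phi(s)=[s-1\ \ 1]^\top$. Choose distinct $s_1,s_2\in(0,1)$ and set

$$\lambda_i=(1-s_i)^2/s_i,\qquad Q=\operatorname{diag}(\lambda_1+\lambda_2,\ \lambda_1\lambda_2).$$

The right side of (10) equals $\prod_i(2-s-1/s+\lambda_i)$, so $\Phi$ has the eigenvalues $s_1,s_2$. The matrices $M_d=I+d(\Phi-I)$ are simultaneously diagonalizable. With $s_i=\mathrm e^{-\theta_i}$, Lemma 3.1(a) gives

$$|1-d(1-s_i)|=\mathrm e^{-\theta_i}\big|1-(d-1)(\mathrm e^{\theta_i}-1)\big|\le\exp\big(-\theta_i+\gamma_0(d-1)(\mathrm e^{\theta_i}-1)\big).$$

Applying Lemma 2.1(b) to each mode, we obtain

$$T_{\min}(K_Q)\le1+\gamma_0\max_i\frac{\mathrm e^{\theta_i}-1}{\theta_i}.\tag{12}$$

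The right side tends to $T_0$ as $s_1,s_2\to1$. ∎

### B. The price of optimality

**Theorem 4.2.** Let $n\ge2$. For every $\alpha<1$ sufficiently close to $1$, there is $\nu_0\in(\alpha,1)$ with the following property. For each $\nu\in(\nu_0,1)$, a minimal realization of

$$C(sI-A)^{-1}B=\frac{s-\nu}{(s-\alpha)^n}$$

satisfies $T_{\min}(K_Q)\ge n+2$ for every $Q\succ0$. Consequently, on these stable minimum-phase plants,

$$T_{\rm all}=T_0,\qquad T_{\rm LQ}=n+2.$$

We use the controllable canonical form, in which $A=A_\alpha$, the vector $B$ is fixed, and only $C$ depends on $\nu$. The following lemma determines how close $\alpha$ must be to $1$.

**Lemma 4.1.** For every $\alpha<1$ sufficiently close to $1$, no row $L$ satisfies both $\det(A_\alpha-BL)=0$ and

$$\rho\big(A_\alpha^d-S_d(A_\alpha)BL\big)\le1\quad\text{for all }d\ge1.$$

*Proof.* Suppose such rows exist along a sequence $\alpha\to1$. The case $d=1$ bounds the characteristic polynomial of $A_\alpha-BL$, and hence bounds $L$. A limit point $L$ has both properties at $\alpha=1$. Thus

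$$\operatorname{tr}\big(A_1^d-S_d(A_1)BL\big)=n-\sum_{j=0}^{n-1}\binom d{j+1}L(A_1-I)^jB$$

is bounded in $d$. All the numbers $L(A_1-I)^jB$ must vanish, so controllability gives $L=0$. This contradicts $\det A_1=1$. ∎

*Proof of Theorem 4.2.* Fix $\alpha\in(0,1)$ as in Lemma 4.1. Suppose there is a sequence $\nu\to1$, with weights $Q$, such that $T_{\min}(K_Q)<n+2$. We suppress the sequence index and pass to a subsequence on which $p\to p_\infty$.

Put $a_K(s)=\det(sI-A+BK_x)$. Block elimination gives

$$p(s)=(s-1)a_K(s)+K_z(s-\nu),\qquad p(1)=K_z(1-\nu),\tag{13}$$

$$\bar C(sI-\Phi)^{-1}G=-K_z\frac{s-\nu}{p(s)},\qquad K(sI-\Phi)^{-1}\bar B=1-\frac{\bar a(s)}{p(s)},\tag{14}$$

where $\bar a(s)=(s-1)(s-\alpha)^n$. In particular $K_z\ne0$.

**Step 1: An extremal norm.** The unital algebra generated by the $M_d$ contains $H$ and $\Phi$. Since $1\notin\sigma(A)$, it contains the spectral projection $GG^\top$ of $H$. It therefore contains

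$$GG^\top(\Phi-I)=G\bar C,\qquad (\Phi-I)GG^\top=-K_z\bar BG^\top.$$

Multiplying by powers of $H$ and using minimality, we obtain all matrices $Gy^\top$ and $xG^\top$, and hence all matrices. Lemmas 2.1(a) and 3.2 now provide, for each member of the sequence, a norm and a number $\theta>0$ with

$$\|\Phi\|\le\mathrm e^{-\theta},\qquad \|M_2\|\le\mathrm e^{n\theta},\qquad \|M_d\|\le\mathrm e^{(n+1)d\theta}.\tag{15}$$

**Step 2: Isolated losses force a slow pole.** We show that $p_\infty(1)=0$. From (2),

$$M_2=\Phi^2-(G\bar C-\bar BK)(\Phi-I).$$

Expand $(s-\nu)/p(s)=\sum_{j\ge0}g_js^{-j-1}$. By (14),

$$\operatorname{tr}(\Phi^jM_2)=\operatorname{tr}\Phi^{j+2}+K_z(g_{j+1}-g_j)+K(\Phi-I)\Phi^j\bar B.$$

Fix $j\ge n$. By (15), both traces have modulus at most $n+1$. The last term is bounded along the sequence by (14), because $p$ is bounded. Hence $K_z(g_{j+1}-g_j)$ is bounded.

If $p_\infty(1)\ne0$, then (13) gives $|K_z|\to\infty$. The limiting coefficients then satisfy $g_{j+1}=g_j$ for all $j\ge n$. This says that $s^n(s-1)^2/p_\infty(s)$ is a polynomial. So $p_\infty$ divides $s^n$, which is impossible because its degree is $n+1$.

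Thus $p_\infty(1)=0$. It follows that $\rho(\Phi)\to1$ and, by (15), that $\theta\to0$.

**Step 3: Long attacks force a second slow pole.** Take $d=\lceil1/\theta\rceil$ and write

$$\psi(s)=(s-1)(s-\alpha^d)^n=\sum_{l=0}^{n+1}\psi_ls^l.$$

We have $\psi(1)=0$, $\psi(A^d)=0$, and $S_{ld}(A)=(I-A^{ld})(I-A)^{-1}$. With $M_0=I$, formula (2) therefore gives

$$\sum_l\psi_lM_{ld}=d\psi'(1)\,GG^\top(\Phi-I)=d(1-\alpha^d)^nG\bar C.$$

Once $\theta\le1$, (15) bounds the norm of the left side by $2^{n+1}\mathrm e^{2(n+1)^2}$. Hence $\|G\bar C\|\le c\theta$, where $c$ depends only on $n$ and $\alpha$.

Since $g_{n-1}=1$, the rank-one matrix $\Phi^{n-1}G\bar C$ has the eigenvalue $-K_z$. Therefore

$$|K_z|\le c\theta,\qquad |p(1)|\le c(1-\nu)\theta.\tag{16}$$

Every root of $p$ is at distance at least $1-\mathrm e^{-\theta}\ge\theta/2$ from $1$. If $1$ were a simple root of $p_\infty$, then $|p(1)|/\theta$ would be bounded away from zero, contrary to (16). So $1$ is at least a double root of $p_\infty$.

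**Step 4: Optimality forces a pole at zero.** The polynomial $\bar a$ has a simple root at $1$. If $R$ had a bounded subsequence, the limit of the inequality in (11) would fail near $s=1$. Hence $R\to\infty$, and the equality in (11) gives $p_\infty(0)=0$.

**Step 5: The contradiction.** By (16), $K_z\to0$. By (13), $a_K\to p_\infty/(s-1)$. In the canonical form, this means that $K_x$ converges to a row $L$ with $\det(A-BL)=0$.

For each fixed $d$, the matrix $M_d$ converges to a block triangular matrix with diagonal block $A^d-S_d(A)BL$. By (15) and $\theta\to0$, this block has spectral radius at most one. This contradicts Lemma 4.1.

The two equalities in the theorem now follow from Theorems 3.2 and 4.1. ∎

## V. EXAMPLE AND DISCUSSION

Take $A=B=C=1$ and

$$Q=\operatorname{diag}\big(\tfrac1{90}+\tfrac1{380},\ \tfrac1{34200}\big).$$

Then $K_Q=[0.15\ \ 0.005]$, and the closed-loop poles are $0.9$ and $0.95$. Consider one gap of length $46$ followed by twelve gaps of length one. This word denies $45$ of $58$ instants and multiplies the first mode by $-3.6\cdot0.9^{12}\approx-1.017$. Together with (12), it gives

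$$1.288<T_{\min}(K_Q)<1.294.$$

This gain is already within about one percent of the universal limit $T_0$.

For a controllable fourth-order plant satisfying Assumption 2.1, such as the cart-pendulum of [1], Theorem 4.1 provides weights with $T_{\min}<6.01$. Theorem 4.2 shows that no general guarantee for this order can go below $6$. On its plants, no optimal regulator tolerates more than $16.7\%$ denial, whereas other gains in the same architecture approach $78.2\%$. This loss remains even if $K_Q$ is learned without error.

**Remark 5.1.** On a stable plant, the limit $T_0$ is caused by integrating the held error. Suppose the input is still held but $z$ is frozen at denied instants. In the notation of Section III-B, the law $u=v$ gives

$$v'=v-\epsilon(v+Cr),\qquad r'=A^dr+\epsilon(v+Cr)X.$$

For small $\epsilon$, it follows that

$$|v'|+\tfrac12|r'|\le(1-\tfrac\epsilon2)|v|+\tfrac12(\alpha+3\epsilon|C|)|r|.$$

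This is a uniform contraction, so every $T>1$ is tolerated. Under the duration model, the choice between zeroing and holding studied in [5] therefore has a clear answer for the integrator of a stable plant.

## VI. CONCLUSION AND FUTURE WORKS

For constant exogenous signals and attacks limited only in average duration, a static regulator that integrates a held error cannot tolerate a denied fraction above $1/(1+W(1/\mathrm e))$. Every stable plant with nonzero DC gain can be tuned to approach this value. For LQ-optimal gains on controllable plants of order $n\ge2$ with no zero at $1$, the exact worst-case guarantee is $1/(n+2)$.

The gains in Theorem 3.2 use the plant model, and learning them from data under attack remains open. The parameter ranges in Theorem 4.2 come from compactness arguments and are not explicit. The value of $T_{\rm all}$ for a general unstable plant is also open.
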